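# Estimating Sparse Mixtures of Arbitrary Distributions Under Local Privacy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a distribution by a mixture of $s$ out of $k$ known components under $\varepsilon$-local differential privacy (LDP). Nothing is assumed about the components or about the distribution of the data. For all $1\le s\le k$, we show that $\Theta(ks/\alpha^2\varepsilon^2)$ users are necessary and sufficient to come within an additive $\alpha$ of the best such mixture in Kullback–Leibler divergence. The protocol is efficient and robust to contamination. Each user sends one bit about a posterior distribution, clipped at thresholds that the server learns along with the weights. We also show that $\tilde O(k\log N/\alpha^2\varepsilon^2)$ users suffice to compete with any $N$ mixtures, and that the dependence on $k$ becomes polylogarithmic for sparse mixtures of components with little overlap. Finally, under contamination, $k^{\Omega(\sqrt s)}$ users can be needed if interaction is forbidden, or if a constant-factor approximation in total variation is required.

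## 1 Introduction

Local privacy is expensive on large domains, and structural assumptions are the main way to lower its cost. Acharya, Kairouz, Liu and Sun [1] showed that for distributions with small support, the domain size enters the sample complexity only through a logarithm. They contrasted this with sparse mean estimation, where the cost of local constraints stays linear in the dimension.

A distribution with small support is a sparse mixture of point masses. In text or genomic data, the natural components are topics or reference populations. Such components overlap, and the mixture model is only approximately correct. We determine the value of sparsity in this setting, which contains both the logarithmic and the linear behavior.

### 1.1 Notations and problem set-up

Let $\triangle_k$ be the probability simplex in $\mathbb R^k$, with $k\ge2$, and let $\triangle_{k,s}$ consist of its vectors with at most $s$ nonzero entries. Distributions on a domain $\mathcal X$ are identified with their densities. Logarithms are natural, and $\log_+u=\max\{\log u,0\}$. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that
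$$H^2/2\le d_{\rm TV}\le H,\qquad H^2\le {\rm KL}.$$

**Protocols.** Users $1,\dots,n$ hold independent samples $X_1,\dots,X_n$ from an unknown $p$. User $t$ sends one message, from a countable set, through a channel $W_t$. The channel is $\varepsilon$-LDP, meaning that $W_t(y\mid x)\le e^\varepsilon W_t(y\mid x')$ for all $y,x,x'$. It may depend on public randomness and on earlier messages. The protocol is *non-interactive* if the channels do not depend on earlier messages. At the end, the server outputs a distribution $\hat p$. We assume $\varepsilon\le1$ and $\alpha\le1/50$ throughout.

**Mixture estimation.** A *dictionary* $Q=(q_1,\dots,q_k)$ is a list of known distributions. For $\theta\in\triangle_k$, let $q_\theta=\sum_i\theta_iq_i$. A protocol *competes with* $\mathcal T\subseteq\triangle_k$ *to accuracy* $\alpha$ if, for every distribution $p$ and every $\theta\in\mathcal T$,
$$\mathbb E\,{\rm KL}(p\|\hat p)\le {\rm KL}(p\|q_\theta)+\alpha,\qquad \mathbb E\,H^2(p,\hat p)\le 42\,H^2(p,q_\theta)+4\alpha. \tag{1}$$
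Let ${\rm SC}(\alpha,Q,\mathcal T,\varepsilon)$ be the least $n$ for which such a protocol exists.

The first inequality in (1) has leading constant one. The second is useful even when outliers make the divergence infinite. For $\mathcal T=\triangle_{k,s}$, it gives
$$\mathbb E\,d_{\rm TV}(p,\hat p)\le\sqrt{84\,{\rm OPT}+4\alpha},\qquad {\rm OPT}:=\min_{\theta\in\triangle_{k,s}}d_{\rm TV}(p,q_\theta). \tag{2}$$

### 1.2 Previous results and our contribution

If the components are point masses and ${\rm OPT}=0$, then $\Theta(s^2\log(ek/s)/\alpha^2\varepsilon^2)$ users are needed for total variation error $\alpha$ [1]. For arbitrary components and $s=1$, the problem is hypothesis selection. There, $\Theta(k/\alpha^2\varepsilon^2)$ users are needed for total variation error $O({\rm OPT})+\alpha$ [15, 17, 20].

Two generic approaches apply to larger $s$. Hypothesis selection over a net of sparse mixtures costs at least order $\binom ks$ users. One can also ignore sparsity and optimize over the whole simplex, but competing with all of $\triangle_k$ costs $\Omega(k^2)$ users already for point masses. Our main result gives the optimal bound, with no logarithmic factors.

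**Theorem 1 (Bounds for sparse mixtures).** *For all $1\le s\le k$,*
$$\sup_Q\,{\rm SC}(\alpha,Q,\triangle_{k,s},\varepsilon)=\Theta\left(\frac{ks}{\alpha^2\varepsilon^2}\right).$$
*For every dictionary and every $n\ge k$, Algorithm 1 competes with $\triangle_{k,s}$ to accuracy $260\sqrt{ks/n\varepsilon^2}$, using one bit per user. The lower bound holds even when ${\rm OPT}=0$. It applies to either inequality of (1) alone, and also to the requirement $\mathbb E\,d_{\rm TV}(p,\hat p)\le\alpha$.*

The theorem needs no incoherence, no identifiability and no bound on likelihood ratios. The algorithm does not search over supports. For each user it takes $O(k)$ density evaluations and arithmetic operations, and two one-dimensional root searches. Its output is a mixture of the components, which need not be sparse.

The same linearization of the likelihood handles other kinds of structure. Say that $Q$ has *overlap at most $D$* if at most $D$ components are positive at any point.

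**Theorem 2 (Bounds under other structural assumptions).**

*(a) For every $Q$ and every $\mathcal T\subseteq\triangle_k$ with $|\mathcal T|\le N$,*
$${\rm SC}(\alpha,Q,\mathcal T,\varepsilon)=O\left(\frac{k\log N\,\log(k/\alpha)}{\alpha^2\varepsilon^2}\right).$$
*For $4\le k\le N\le2^k$, some such $Q$ and $\mathcal T$ require $\Omega(k\log N/(\alpha^2\varepsilon^2\log k))$ users.*

*(b) If $Q$ has overlap at most $D$, then*
$${\rm SC}(\alpha,Q,\triangle_{k,s},\varepsilon)=O\left(\frac{s\min\{k,\ sD\log^4(k/\alpha)\}}{\alpha^2\varepsilon^2}\right).$$
*For $D\ge2$, some such $Q$ requires $\Omega(s\min\{k,sD\}/\alpha^2\varepsilon^2)$ users.*

By part (a), the cost of competing with $N$ hypotheses drops from linear to logarithmic in $N$ when they are built from a few common components. Part (b) interpolates between the $s^2$ scaling of [1], where $D=1$, and the $ks$ scaling known from sparse mean estimation [3].

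The protocol of [1] is non-interactive, whereas ours is sequential. Interaction is nearly useless when the model is correct, but it is essential under contamination.

**Theorem 3 (Bounds for non-interactive protocols).**

*(a) For every $Q$, a non-interactive one-bit protocol with $O(ks\log(ek/s)/\alpha^2\varepsilon^2)$ users has $\mathbb E\,d_{\rm TV}(p,\hat p)\le\alpha$ whenever ${\rm OPT}=0$.*

*(b) Let $0<\eta\le1/10$ and $k\ge8s^3/\eta$. For some $Q$, every non-interactive protocol that has $\mathbb E\,d_{\rm TV}(p,\hat p)\le1/4$ whenever ${\rm OPT}\le\eta$ requires*
$$n\ge\frac1{16\varepsilon^2}\left(\frac{\eta k}{4s^3}\right)^{\sqrt{\eta s/15}}.$$

For $\eta=10^{-4}$ and $s=\lfloor k^{1/4}\rfloor$, this lower bound is $\exp(k^{\Omega(1)})$. By (2), Algorithm 1 solves the same problem with $O(k^{5/4}/\varepsilon^2)$ users.

For $s=1$, the guarantee (2) is weaker than the $O({\rm OPT})$ guarantee of hypothesis selection. Our last result shows that this loss cannot be avoided for larger $s$.

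**Theorem 4 (Bounds for total variation loss).** *Each of the following holds for some $Q$, even with interaction.*

*(a) Let $1/s\le\eta\le1/100$ and $k\ge2/\eta^2$. Achieving $\mathbb E\,d_{\rm TV}(p,\hat p)\le\sqrt\eta/16$ whenever ${\rm OPT}\le\eta$ requires $n\ge\eta^2k^2/8\varepsilon^2$.*

*(b) Let $A\ge1$, $k\ge8s^2$ and $\alpha\le4^{-s-3}$. Achieving $\mathbb E\,d_{\rm TV}(p,\hat p)\le A\cdot{\rm OPT}+\alpha$ for all $p$ requires $n\ge(k/4s^2)^{\sqrt s/(8A)}/16\varepsilon^2$.*

Thus the square root in (2) is optimal among protocols whose cost is subquadratic in $k$. Taking $s\approx\log k$ shows that no constant factor is possible with ${\rm poly}(k,1/\alpha)$ users. We do not determine the number of rounds needed for the rate in Theorem 1, or the optimal rate under communication constraints alone.

**Organization.** Section 2 proves Theorem 1 and the lower bounds of Theorem 2. Section 3 proves the upper bounds of Theorem 2. Section 4 proves Theorems 3 and 4.

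### 1.3 Related work

The results of [1] were sharpened under communication constraints in [10] and extended to approximate sparsity in [26]. Afzali, Ashtiani and Sabato [4] give agnostic LDP learners for structured univariate densities, including sparse discrete distributions and Gaussian mixtures. These works use special properties of the components. For arbitrary components, the closest work is on hypothesis selection [17, 20].Without privacy, (1) is an oracle inequality for density aggregation; see [18] for $s=1$ and [9, 12] for sparse mixtures. Our passage to Hellinger distance uses a bounded test of the type developed by Le Cam, Birgé and Baraud; see [6]. Log-barrier regularization is a known tool for the logarithmic loss [25]. The $\sqrt{ksn}$ regret of combinatorial semi-bandits [5] guided our use of sparsity. Our one-bit channel is a variant of those in [7, 14], made exactly unbiased by the Riesz product of Salem and Zygmund [21]. The main new ingredient is the linearization in Lemma 7, whose last part also removes the logarithm usually paid for the log barrier.

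Our lower bounds use chi-squared contraction [1, 2, 14]. Those for contamination follow the moment-matching approach to robust estimation in [13], with hidden coordinates as in Sherstov's pattern matrices [23]. They also use the dual polynomial for OR of Špalek [24] and Bun and Thaler [8]. Polynomial approximation gave lower bounds for non-interactive supervised learning in [11, 16].

## 2 Sparse mixture estimation under LDP constraints

Given current weights $\theta$, a user can compute the posterior distribution of the component that produced her sample, as in the EM algorithm. Privatizing this vector directly adds noise of squared norm of order $k/\varepsilon^2$. We make two changes.

1. The posterior is clipped at thresholds $z_1,\dots,z_k$ that sum to $s$. This lowers the noise to order $s/\varepsilon^2$.
2. The user also reports the logarithm of the overflow, which the server uses to move the thresholds.

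A *state* is a pair $\omega=(\theta,\zeta)\in\triangle_k\times\triangle_k$, viewed as a vector in $\mathbb R^{2k}$. Its thresholds are $z=s\zeta$, and we put $z_{k+i}=z_i$. For a state with positive entries and a point $x$, define
$$\pi_i=\frac{\theta_iq_i(x)}{q_\theta(x)},\quad u_i=\frac{\pi_i}{z_i},\quad g_i=\min\{\pi_i,z_i\},\quad g_{k+i}=z_i\log_+u_i\qquad(i\in[k]). \tag{3}$$
If all components vanish at $x$, we evaluate ratios of mixtures as though every $q_i(x)$ were $1$. Since $1+y^2\le e^y$ for $y\ge0$,
$$\sum_{j=1}^{2k}\frac{g_j^2}{z_j}=\sum_{i=1}^kz_i\left(\min\{u_i,1\}^2+\log_+^2u_i\right)\le\sum_{i=1}^kz_iu_i=1. \tag{4}$$

**Lemma 5.** *Let $\xi\in\{\pm1\}^M$ be public and uniformly random. A user holding $v\in\mathbb R^M$ with $\|v\|_2\le1$ can send an $\varepsilon$-LDP bit $Y\in\{\pm1\}$ such that $\hat v=(5/\varepsilon)Y\xi$ has mean $v$.*

*Proof.* Let $a={\rm Im}\prod_j(1+\sqrt{-1}\,v_j\xi_j)$. Then $|a|\le e^{\|v\|_2^2/2}<2$ and $\mathbb E[a\xi_j]=v_j$. The user sends $Y=1$ with probability $1/2+\varepsilon a/10$. Hence $\mathbb E[Y\mid\xi]=\varepsilon a/5$, which gives the claimed mean. Every likelihood ratio is at most $(1+0.4\varepsilon)/(1-0.4\varepsilon)\le e^\varepsilon$. ∎

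> **Algorithm 1: One-bit clipped posteriors**
>
> **Input:** the dictionary $Q$, the sparsity $s$, and $n$ users.
>
> Put $\sigma=\sqrt{50s}/\varepsilon$, $B_t=2\sigma\sqrt{1+t/k}$ and $\Phi(\omega)=\sum_{j=1}^{2k}\log(k\omega_j)$. For $t=1,\dots,n$:
>
> 1. The server announces the state $\omega_t=(\theta_t,\zeta_t)$ that maximizes $F_t(\omega)=\sum_{\tau<t}\hat L_\tau(\omega)+B_t\Phi(\omega)$.
> 2. User $t$ computes $g=g(\omega_t,X_t)$ by (3) and sends $v=(g_j/\sqrt{z_j})_{j\le 2k}$ by Lemma 5, with fresh public signs.
> 3. The server sets $\hat g_{t,j}=\sqrt{z_j}\,\hat v_j$ and $\hat L_t(\omega)=\sum_j\hat g_{t,j}\,\omega_j/\omega_{t,j}$.
>
> **Output:** $\hat p=\frac1n\sum_{t=1}^nq_{\theta_t}$.

The maximizer in Step 1 has entries $B_t/(\lambda-\sum_{\tau<t}\hat g_{\tau,j}/\omega_{\tau,j})$, with one normalizing scalar $\lambda$ for each simplex. This gives the stated running time. Privacy follows from (4) and Lemma 5. Moreover,
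$$\mathbb E[\hat g_t\mid\omega_t,X_t]=g(\omega_t,X_t),\qquad\|\hat g_t\|_2=\sigma. \tag{5}$$

### 2.1 Upper bound under LDP constraints

The analysis uses the function
$$\psi(u)=\begin{cases}u,&0\le u\le1,\\ 1+\log u,&u\ge1.\end{cases}$$
It is increasing and concave, with $\psi(0)=0$. Hence it is subadditive, and $\psi(ru)\le r\psi(u)$ for $r\ge1$. It satisfies $1+\log u\le\psi(u)\le u$. For $a\ge0$, the map $y\mapsto\psi(a/y)$ is convex, because its derivative $-\min\{a/y^2,1/y\}$ is nondecreasing.

The first lemma reduces both parts of (1) to one inequality. Its proof is in Appendix A.

**Lemma 6.** *Let $\hat p$ be a random mixture with positive weights, and let $X\sim p$ be independent of it. If $\mathbb E\,\psi(q_\theta(X)/\hat p(X))\le1+\alpha$, then (1) holds for $p$ and $\theta$.*

For a state $\omega$ with positive entries, define the linear function
$$L(\omega'\mid\omega,x)=\sum_jg_j(\omega,x)\,\omega'_j/\omega_j,$$
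and let $c(\omega,x)=1-L(\omega\mid\omega,x)$. Fix $\theta^*\in\triangle_{k,s}$ and a set $S$ of size $s$ that contains its support. Let $\omega^*=(\theta^*,\mathbf 1_S/s)$.

**Lemma 7.** *For all $x$ and all states $\omega=(\theta,\zeta)$ and $\omega'$ with positive entries:*

*(i) $L(\omega^*\mid\omega,x)\ge\psi(q_{\theta^*}(x)/q_\theta(x))$;*

*(ii) $c(\omega,x)\ge0$;*

*(iii) $L(\omega'\mid\omega,x)+L(\omega\mid\omega',x)\ge2-3c(\omega,x)-3c(\omega',x)$.*

Parts (i) and (ii) turn the problem into online linear optimization. Comparing directly with $\omega^*$ would cost a logarithm, because $\omega^*$ may lie on the boundary. Part (iii) lets us mix the algorithm's own mean state into the comparator, which avoids this cost.

Let $\omega=\omega_T$, where $T$ is uniform on $[n]$ and independent of the protocol. Let $X\sim p$ be a fresh sample. Define the deterministic state
$$\omega^\circ=\frac{3-\lambda_0}4\,\omega^*+\frac14\,\mathbb E\,\omega+\frac{\lambda_0}4\,\omega_1,\qquad\lambda_0=\sqrt{\frac k{k+n}}.$$
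Here $\omega_1$ has all entries equal to $1/k$.

**Lemma 8.** *If $n\ge k$, then $\mathbb E\,L(\omega^\circ\mid\omega,X)\le\mathbb E\,L(\omega\mid\omega,X)+18\sigma\sqrt{k/n}$.*

These lemmas give the upper bound. Put $\Psi=\mathbb E\,\psi(q_{\theta^*}(X)/q_{\theta_T}(X))$ and $\bar c=\mathbb E\,c(\omega,X)\ge0$. Let $\omega'$ be an independent copy of $\omega$. By linearity, symmetry and Lemma 7(iii),
$$\mathbb E\,L(\mathbb E\,\omega\mid\omega,X)=\mathbb E\,L(\omega'\mid\omega,X)\ge1-3\bar c.$$
Also $L(\omega_1\mid\omega,X)\ge0$. Lemmas 7(i) and 8 now give
$$\frac{3-\lambda_0}4\,\Psi+\frac{1-3\bar c}4\le1-\bar c+18\sigma\sqrt{k/n}.$$
Therefore $(3-\lambda_0)(\Psi-1)\le\lambda_0+72\sigma\sqrt{k/n}\le73\sigma\sqrt{k/n}$. By the convexity of $y\mapsto\psi(a/y)$,
$$\mathbb E\,\psi\left(\frac{q_{\theta^*}(X)}{\hat p(X)}\right)\le\Psi\le1+260\sqrt{\frac{ks}{n\varepsilon^2}}.$$
Lemma 6 completes the upper bound of Theorem 1. It remains to prove Lemmas 7 and 8.

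*Proof of Lemma 7.* We omit $x$ from the notation. The tangent to $\psi$ at $u$ gives $\psi(y)\le\log_+u+y\min\{1,1/u\}$. Let $\omega'=(\theta',\zeta')$ be any state, with thresholds $z'$. Apply the tangent bound with $u=u_i$ and $y=\theta_i'q_i/(z_i'q_\theta)$, and multiply by $z_i'$. The right side becomes $g_{k+i}\zeta_i'/\zeta_i+g_i\theta_i'/\theta_i$. Summing over $i$ gives
$$L(\omega'\mid\omega)\ge\sum_{i\in[k]:\,z_i'>0}z_i'\,\psi\left(\frac{\theta_i'q_i}{z_i'q_\theta}\right). \tag{6}$$
For $\omega'=\omega^*$ we have $z'=\mathbf 1_S$, so (i) follows from subadditivity.

Next, $L(\omega\mid\omega)=\sum_{i\le k}z_i\psi(u_i)$ and $\sum_{i\le k}z_iu_i=1$. Let $m=\sum_{i\le k}z_i\min\{u_i,1\}\in(0,1]$. Using $\log u\le(u-1/u)/2$ for $u\ge1$, and then Cauchy–Schwarz,
$$c(\omega)=\sum_{u_i>1}z_i(u_i-1-\log u_i)\ge\sum_{u_i>1}\frac{z_i(u_i-1)^2}{2u_i}\ge\frac{(1-m)^2}2. \tag{7}$$
This proves (ii).

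For (iii), assume by symmetry that $r=q_\theta/q_{\theta'}\ge1$. The derivative of $\psi(u)$ with respect to $\log u$ is $\min\{u,1\}$. Hence $\psi(ru)\ge\psi(u)+\min\{u,1\}\log r$. By (6),
$$L(\omega\mid\omega')\ge\sum_iz_i\psi(ru_i)\ge1-c(\omega)+m\log r,$$
$$L(\omega'\mid\omega)\ge\sum_iz_i'\psi(u_i'/r)\ge\frac{1-c(\omega')}r\ge\frac1r-c(\omega').$$
The function $m\log r+1/r$ is minimized at $r=1/m$. Together with (7), this gives
$$m\log r+1/r\ge m-m\log m\ge1-(1-m)^2\ge1-2c(\omega).$$
Adding the bounds proves (iii). ∎

*Proof of Lemma 8.* Let $\omega'$ be a state with positive entries, and put $y_j=\omega'_j/\omega_{t,j}$. Since $\omega_t$ is an interior maximizer,
$$F_t(\omega')-F_t(\omega_t)=B_t\sum_j(\log y_j-y_j+1).$$
For $|\gamma|\le1/2$,
$$\sup_{y>0}\{\gamma(y-1)+\log y-y+1\}=-\gamma-\log(1-\gamma)\le\gamma^2.$$
By (5) we may take $\gamma=\hat g_{t,j}/B_t$, and we obtain
$$F_t(\omega')+\hat L_t(\omega')\le F_t(\omega_t)+\hat L_t(\omega_t)+\sigma^2/B_t.$$
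Apply this with $\omega'=\omega_{t+1}$ for $t<n$, and with $\omega'=\omega^\circ$ for $t=n$. We have $F_{t+1}=F_t+\hat L_t+(B_{t+1}-B_t)\Phi$ and $\Phi(\omega_1)=0$. With $\lambda_t=(B_t-B_{t-1})/B_n$, the sum telescopes to
$$\sum_{t=1}^n\left(\hat L_t(\omega^\circ)-\hat L_t(\omega_t)\right)\le\sum_{t=1}^n\frac{\sigma^2}{B_t}+B_n\left(\sum_{t=1}^n\lambda_t\Phi(\omega_t)-\Phi(\omega^\circ)\right). \tag{8}$$
The first term on the right is at most $\sigma\sqrt{kn}$.

For the second term, note that $\lambda_0=B_0/B_n$, so $\lambda_0+\dots+\lambda_n=1$. For each coordinate $j$,
$$4k\omega_j^\circ\ge\lambda_0+\sum_{t=1}^n\lambda_t\,\frac{\mathbb E[k\omega_{t,j}]}{n\lambda_t}.$$
Take logarithms, apply Jensen's inequality, and sum over $j$. This gives
$$\sum_{t=1}^n\lambda_t\,\mathbb E\,\Phi(\omega_t)-\Phi(\omega^\circ)\le2k\left(\log4+\sum_{t=1}^n\lambda_t\log(n\lambda_t)\right).$$
Since $\lambda_t\le1/(2\sqrt{nt})$ and $\log y\le\sqrt y$, the last sum is at most $2^{-3/2}n^{-1/4}\sum_{t\le n}t^{-3/4}\le\sqrt2$. The second term in (8) therefore has mean at most $6kB_n\le17\sigma\sqrt{kn}$.

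Finally, take expectations in (8), use (5), and divide by $n$. ∎

### 2.2 Lower bounds under LDP constraints

All our lower bounds use the following form of chi-squared contraction. Let $\mathbb P_p$ be the joint law of the public randomness and the messages when the samples come from $p$.

**Lemma 9.** *Let $Z$ be a random variable with finite range, let $(p_Z,p_Z')$ be pairs of distributions, and put*
$$\Lambda=\sup_{\|h\|_\infty\le1}\mathbb E_Z\left(\int h\,(p_Z-p_Z')\right)^2.$$
*Suppose that the protocol is non-interactive, or that $p_Z'$ does not depend on $Z$. Then*
$$\mathbb E_Z\,d_{\rm TV}(\mathbb P_{p_Z},\mathbb P_{p_Z'})\le\varepsilon\sqrt{n\Lambda/2}.$$

*Proof.* Fix an $\varepsilon$-LDP channel $W$, and let $w_y=\inf_xW(y\mid x)$. Then $\sum_yw_y\le1$. Since $e^\varepsilon\le1+2\varepsilon$, we can write $W(y\mid x)=w_y(1+\varepsilon+\varepsilon h_y(x))$ with $|h_y|\le1$. Bounding KL by the chi-squared divergence,
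$$\mathbb E_Z\,{\rm KL}(p_Z'W\|p_ZW)\le\varepsilon^2\sum_yw_y\,\mathbb E_Z\left(\int h_y(p_Z-p_Z')\right)^2\le\varepsilon^2\Lambda.$$
Under either hypothesis, the law of the channel $W_t$ under $\mathbb P_{p_Z'}$ does not depend on $Z$. The chain rule thus gives $\mathbb E_Z{\rm KL}(\mathbb P_{p_Z'}\|\mathbb P_{p_Z})\le n\varepsilon^2\Lambda$. Pinsker's and Jensen's inequalities finish the proof. ∎

**The construction.** Fix $m\ge1$ and $d\ge2$ with $md\le k$, and let $\beta=50\alpha$. The domain is $[m]\times(\{0\}\cup\{\pm1\}^d)$. For $j\in[m]$ and $i\in[d]$, the component $q_{j,i}$ outputs $(j,0)$ with probability $1-\beta$. Otherwise it outputs $(j,y)$, with $y$ uniform subject to $y_i=1$. Any remaining components are point masses on new points. This dictionary has overlap $d$.

Let $Z$ be uniform on $[d]^m$, and let $p_Z=\frac1m\sum_jq_{j,Z_j}$. Fix $j$ and condition on the other coordinates of $Z$. Obtain $p'$ from $p_Z$ by making $y$ uniform in block $j$. Then $p'$ does not depend on $Z_j$, and
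$$\int h\,(p_Z-p')=\frac\beta m\,\mathbb E_y[h(j,y)\,y_{Z_j}].$$
Bessel's inequality gives $\Lambda\le\beta^2/(m^2d)$.

Suppose that $n\le m^2d/(50\beta^2\varepsilon^2)$. By Lemma 9, any estimate $\hat Z_j$ equals $Z_j$ with probability at most $1/d+0.1\le0.6$.

On block $j$, the $d$ possible restrictions of $\sqrt{p_Z}$ are at pairwise squared Euclidean distance $\beta/m$. Let $\hat Z_j$ index the one nearest to $\sqrt{\hat p}$. Each wrong $\hat Z_j$ contributes at least $\beta/4m$ to $H^2(p_Z,\hat p)$. Hence
$$\mathbb E\,H^2(p_Z,\hat p)\ge0.4\,\beta/4=5\alpha.$$
This violates both inequalities of (1), and also $\mathbb E\,d_{\rm TV}\le\alpha$. So $\Omega(m^2d/\alpha^2\varepsilon^2)$ users are necessary. The stated lower bounds follow from these choices:

- For Theorem 1, take $m=\min\{s,\lfloor k/2\rfloor\}$ and $d=\lfloor k/m\rfloor$.
- For Theorem 2(b), take the same $m$ and $d=\min\{D,\lfloor k/m\rfloor\}$.
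- For Theorem 2(a), take $m=\lfloor\log N/\log k\rfloor$ and $d=\lfloor k/m\rfloor$. Then $1\le m\le k/2$, and there are $d^m\le N$ mixtures.

## 3 Estimation under other structural assumptions

For the upper bounds of Theorem 2, we replace the learned thresholds by one variable for each component and each dyadic weight. Let $J=\lceil\log_2(k/\alpha)\rceil$. Consider the $M=k(J+1)$ pairs $(i,w)$ with $i\in[k]$ and level $w\in\{1,1/2,\dots,2^{-J}\}$.

Encode $\theta\in\triangle_k$ as $z(\theta)\in[0,1]^M$ as follows. For each $i$ with $\theta_i>0$, put $\theta_i'=\max\{\theta_i,2^{-J}\}$ and let $w$ be the smallest level with $w\ge\theta_i'$. Set $z_{i,w}(\theta)=\theta_i'/w\in(1/2,1]$. All other entries are zero.

Let $K$ be the closed convex hull of $\{z(\theta):\theta\in\mathcal T\}$. For $z\in K$, define
$$\tilde z_{i,w}=z_{i,w}+\frac\alpha k,\qquad r_z=\sum_{i,w}\tilde z_{i,w}\,w\,q_i,\qquad g_{i,w}(z,x)=2\psi\left(\frac{wq_i(x)}{2r_z(x)}\right).$$
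Set $g(z,x)=0$ if all components vanish at $x$.

**Lemma 10.** *For $z\in K$, we have $\sum_{i,w}\tilde z_{i,w}\,g_{i,w}(z,x)^2\le4$. If $z_1,\dots,z_n\in K$ and $\hat p$ is the distribution proportional to $\sum_tr_{z_t}$, then for all $x$ and all $\theta\in\mathcal T$,*
$$\psi\left(\frac{q_\theta(x)}{\hat p(x)}\right)\le(1+3\alpha)\left(1+\frac1n\sum_{t=1}^n\langle z(\theta)-z_t,\ g(z_t,x)\rangle\right).$$

*Proof.* Both claims are immediate if all components vanish at $x$. Otherwise, the first follows from $\psi(u)^2\le2u$.

Since $\psi(u)\le u$, we have $\langle z,g\rangle\le1$. Each nonzero entry of $z(\theta)$ satisfies $2z_{i,w}(\theta)\ge1$, so $z_{i,w}(\theta)g_{i,w}\ge\psi(\theta_i'q_i/r_z)$. Subadditivity gives
$$\psi(q_\theta/r_z)\le1+\langle z(\theta)-z,g\rangle.$$
Average over $z=z_t$ and use the convexity of $y\mapsto\psi(a/y)$. Finally, $\int r_z\le1+3\alpha$, so normalizing costs a factor of at most $1+3\alpha$. ∎

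In both protocols below, the server announces $z_t$ and receives an unbiased estimate $\hat g_t$ of $g(z_t,X_t)$. It suffices to show that, for every $\theta\in\mathcal T$,
$$\frac1n\,\mathbb E\sum_t\langle z(\theta)-z_t,\hat g_t\rangle\le2\alpha. \tag{9}$$
Indeed, Lemmas 10 and 6 then give accuracy $6\alpha$, and we can rescale $\alpha$.

**Finite families.** Index the $M$ pairs by $j$. User $t$ sends the vector $(\sqrt{\tilde z_{t,j}}\,g_j/2)_j$ by Lemma 5, and the server sets $\hat g_{t,j}=10Y\xi_j/(\varepsilon\sqrt{\tilde z_{t,j}})$. Let $\ell_t(\theta)=\langle z(\theta),\hat g_t\rangle$ and $\kappa=\alpha\varepsilon^2/(200M)$. The server uses exponential weights on $\mathcal T$:
$$P_t(\theta)\propto\exp\Big(\kappa\sum_{\tau<t}\ell_\tau(\theta)\Big),\qquad z_t=\mathbb E_{\theta\sim P_t}z(\theta).$$
Telescoping the logarithm of the normalizing constant gives
$$\sum_t\langle z(\theta)-z_t,\hat g_t\rangle\le\frac{\log N}\kappa+\frac1\kappa\sum_t\mathbb E_{P_t}\left[e^{\kappa\ell_t}-1-\kappa\ell_t\right].$$

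Put $V(\theta)=\sum_jz_j(\theta)^2/\tilde z_{t,j}$. Then $V(\theta)\le k^2/\alpha$ and $\mathbb E_{P_t}V\le M$. Given the past, $|\ell_t(\theta)|$ is the absolute value of a Rademacher sum of variance $100V(\theta)/\varepsilon^2$. Since $e^y-1-y\le2(\cosh y-1)$,
$$\mathbb E\left[e^{\kappa\ell_t(\theta)}-1-\kappa\ell_t(\theta)\,\middle|\,\text{past}\right]\le2\left(e^{50\kappa^2V(\theta)/\varepsilon^2}-1\right)\le\frac{200\kappa^2V(\theta)}{\varepsilon^2}.$$
The last step holds because the exponent is at most one. The left side of (9) is therefore at most $\log N/(\kappa n)+\alpha$. This proves Theorem 2(a).

**Bounded overlap.** Let $\mathcal T=\triangle_{k,s}$, so that $K$ lies in the $\ell_1$ ball of radius $s$. The vector $g$ has at most $D(J+1)$ nonzero entries. Since $r_z\ge\alpha q_i/k$,
$$\|g\|_2\le G:=2\sqrt{D(J+1)}\,(1+\log(k/\alpha)).$$
Sending $g/G$ by Lemma 5 gives an unbiased estimate with $\|\hat g_t\|_\infty=5G/\varepsilon$.

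We use the standard regret bound for online linear optimization [22]. On a closed convex subset of the $\ell_1$ ball of radius $s$ in $\mathbb R^M$, regret $O(sb\sqrt{n\log M})$ is attainable against every sequence of gains with $\ell_\infty$ norm at most $b$. Thus (9) holds with
$$n=O\left(\frac{s^2G^2\log M}{\alpha^2\varepsilon^2}\right)=O\left(\frac{s^2D\log^4(k/\alpha)}{\alpha^2\varepsilon^2}\right).$$
Together with Theorem 1, this proves Theorem 2(b).

## 4 Non-interactive protocols and total variation loss

### 4.1 Upper bound without contamination

We combine a change of basis with the projection argument of [1]. Let $r\le k$ be the dimension of the span of the components. By Lewis' theorem [19], this span has a basis $f_1,\dots,f_r$ such that
$$\int f_if_j/F=\mathbf 1\{i=j\},\qquad\text{where }F=\Big(\sum_jf_j^2\Big)^{1/2}.$$
This is the stationarity condition for a basis of largest determinant subject to $\int F=r$.

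Put $\phi=(f_1,\dots,f_r)/F$, with $\phi=0$ where $F=0$, and let $b(q)=\int\phi\,q$. For $f=\sum_ja_jf_j$, we have $b(f)=a$. By Cauchy–Schwarz,
$$\|f\|_1\le\Big(\int F\Big)^{1/2}\Big(\int f^2/F\Big)^{1/2}\le\sqrt k\,\|b(f)\|_2. \tag{10}$$

Each user sends $\phi(X_t)$ by Lemma 5. Let $\tilde b$ be the average of the decoded vectors. The server outputs the $s$-sparse mixture $\hat p$ that minimizes $\|b(\hat p)-\tilde b\|_2$.

For each unit vector $a$, we have $|\langle a,\hat v\rangle|=(5/\varepsilon)|\langle a,\xi\rangle|$. Hence $\tilde b-b(p)$ is a centered sub-Gaussian vector with variance proxy $O(1/n\varepsilon^2)$. If ${\rm OPT}=0$, the definition of $\hat p$ gives
$$\|b(\hat p-p)\|_2^2\le2\langle\tilde b-b(p),\ b(\hat p-p)\rangle.$$
The vector $b(\hat p-p)$ lies in one of $\binom ks$ fixed subspaces of dimension at most $2s$. The unit sphere of each has a $1/2$-net of size at most $5^{2s}$. The sub-Gaussian maximal inequality gives
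$$\mathbb E\|b(\hat p-p)\|_2=O\left(\sqrt{s\log(ek/s)/n\varepsilon^2}\right).$$
Theorem 3(a) now follows from (10).

### 4.2 Lower bounds under contamination

For any two distributions $p$ and $p'$, the triangle inequality gives
$$\mathbb E_p\,d_{\rm TV}(p,\hat p)+\mathbb E_{p'}\,d_{\rm TV}(p',\hat p)\ge d_{\rm TV}(p,p')\left(1-d_{\rm TV}(\mathbb P_p,\mathbb P_{p'})\right).$$
Consider the setting of Lemma 9. If the two risks sum to at most $d_{\rm TV}(p_Z,p_Z')/2$ for every $Z$, and these distances are positive, then
$$n\ge1/(2\varepsilon^2\Lambda). \tag{11}$$

All three constructions use the domain $\{0,1\}^{m\times d}$, with $d=\lfloor(k-1)/m\rfloor\ge k/2m$. Under the base distribution $\mu$, the bits are independent Bernoulli$(\rho)$ variables, where $\rho\le1/2$. The dictionary contains $\mu$ and one component $q_{j,i}$ for each bit, and is padded with copies of $\mu$.

Let $Z$ be uniform on $[d]^m$. For a distribution $\nu$ on $\{0,1\}^m$, define $\nu^Z$ by drawing the selected bits $(x_{j,Z_j})_{j\le m}$ from $\nu$, and all other bits independently as under $\mu$. The map $\nu\mapsto\nu^Z$ preserves total variation distance. For a set $I$ of coordinates, let $\chi_I(x)=\prod_{j\in I}(x_j-\rho)/\sqrt{\rho(1-\rho)}$.

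**Lemma 11.** *For distributions $\nu,\nu'$ on $\{0,1\}^m$, let $a_I=\mathbb E_\nu\chi_I-\mathbb E_{\nu'}\chi_I$. The pairs $(\nu^Z,\nu'^Z)$ satisfy*
$$\Lambda\le\sum_{I\subseteq[m]}a_I^2\,d^{-|I|}.$$
*In particular, if $a_I=0$ for $|I|<t$ and $\rho d\ge2m$, then $\Lambda\le8(m/\rho d)^t$.*

*Proof.* Expand $h$ in the orthonormal basis $(\chi_I)$ of $L_2(\mu)$, with coefficients $\hat h$. Writing $Z_I=\{(j,Z_j):j\in I\}$, we have $\int h(\nu^Z-\nu'^Z)=\sum_Ia_I\hat h(Z_I)$. By Cauchy–Schwarz, its square is at most
$$\Big(\sum_Ia_I^2d^{-|I|}\Big)\Big(\sum_Id^{|I|}\hat h(Z_I)^2\Big).$$
The mean of the second factor is a sum of distinct squared coefficients of $h$, so it is at most one. The last claim follows from $a_I^2\le4\rho^{-|I|}$ and $\binom mj\le m^j$. ∎

**Proof of Theorem 3(b).** We use the following form of the dual polynomial for OR [8, 24]. A proof is included in Appendix B.

**Lemma 12.** *For $0<\eta\le1/10$, there are permutation-invariant distributions $\nu_0,\nu_1$ on $\{0,1\}^s$ with disjoint supports and the following properties. They agree on all polynomials of degree less than $\sqrt{\eta s/15}$. For $b\in\{0,1\}$, the distribution $\nu_b$ gives mass at least $1-\eta/2$ to strings of Hamming weight $b$.*

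Take $m=s$, $\rho=\eta/2s$ and $q_{j,i}=\mu(\cdot\mid x_{j,i}=1)$. Under $\mu$, the selected bits have weight zero with probability at least $1-\eta/2$. Under $\frac1s\sum_jq_{j,Z_j}$, they are exchangeable and have weight one with probability at least $1-\eta/2$. Hence both $\nu_0^Z$ and $\nu_1^Z$ have ${\rm OPT}\le\eta$.

These two distributions are at distance one, so (11) applies to any non-interactive protocol with risk at most $1/4$. Since $\rho d/s\ge\eta k/4s^3\ge2$, Lemma 11 gives the stated bound. ∎

In the remaining proofs, $\rho=1/2$. Let $\upsilon$ be uniform on $\{0,1\}^m$, so that $\upsilon^Z=\mu$ does not depend on $Z$. Thus (11) applies to interactive protocols, with $p_Z'=\mu$. Let $\bar\chi=\frac1m\sum_j\chi_{\{j\}}$. Khintchine's inequality gives $\mathbb E_\upsilon|\bar\chi|\ge1/\sqrt{2m}$.

**Proof of Theorem 4(a).** Take $m=\lfloor1/\eta\rfloor$, so that $100\le m\le s$ and $d\ge\eta k/2\ge m$. Let $q_{j,i}=\mu(\cdot\mid x_{j,i}=1)$. With $\delta_0$ the point mass at the zero string, put
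$$\nu=\frac m{m+1}(1+\bar\chi)\upsilon+\frac1{m+1}\delta_0.$$
Then $\nu^Z$ is within $1/(m+1)\le\eta$ of $\frac1m\sum_jq_{j,Z_j}$, and
$$d_{\rm TV}(\nu^Z,\mu)\ge\frac1{2\sqrt{2m}}-\frac1{m+1}\ge\frac{\sqrt\eta}4.$$
For the pair $(\nu,\upsilon)$, we have $a_I=0$ when $|I|\le1$, and $|a_I|=1/(m+1)$ otherwise. Lemma 11 gives
$$\Lambda\le m^{-2}\sum_{j\ge2}\frac{(m/d)^j}{j!}\le d^{-2}.$$
The two risks sum to at most $\sqrt\eta/8$. So (11) gives $n\ge d^2/2\varepsilon^2\ge\eta^2k^2/8\varepsilon^2$. ∎

**Proof of Theorem 4(b).** Take $m=s$, $\gamma=2^{-s-1}$ and $r=\lfloor\sqrt s/(8A)\rfloor$. Let $q_{j,i}=(1+\gamma(2x_{j,i}-1))\mu$.

Bernstein's inequality states that $|P'(0)|\le r\max_{[-1,1]}|P|$ for polynomials of degree at most $r$. By the Hahn–Banach theorem, there is a signed measure $\lambda$ on $[-1,1]$, of norm at most $r$, such that $\int P\,d\lambda=P'(0)$ for these polynomials.

Let $\upsilon_\tau$ be the product distribution under which each $\chi_{\{j\}}$ has mean $\tau$. Put
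$$f=\frac1s\int\upsilon_\tau\,d\lambda(\tau),\qquad\nu=(1+\gamma\bar\chi)\upsilon-\gamma f.$$
The signed measure $f$ has total mass zero and $\|f\|_1\le r/s\le1$. By the choice of $\gamma$, $\nu$ is a distribution.

For $|I|\le r$, both $f$ and $\bar\chi\upsilon$ integrate $\chi_I$ to $\mathbf 1\{|I|=1\}/s$. So $\nu$ and $\upsilon$ agree up to degree $r$, and Lemma 11 gives $\Lambda\le8(4s^2/k)^{r+1}$.

The distribution $\nu^Z$ has ${\rm OPT}\le\gamma r/2s\le\gamma/(16A\sqrt s)$. On the other hand,
$$d_{\rm TV}(\nu^Z,\mu)\ge\frac\gamma{2\sqrt{2s}}-\frac\gamma{16\sqrt s}\ge\frac\gamma{4\sqrt s}.$$
The two risks sum to at most $\gamma/(16\sqrt s)+2\alpha\le\gamma/(8\sqrt s)$. The claim follows from (11). ∎

## References

1. J. Acharya, P. Kairouz, Y. Liu, Z. Sun. Estimating sparse discrete distributions under local privacy and communication constraints. arXiv:2011.00083, 2020.
2. J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory*, 2020.
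3. J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. *COLT*, 2022.
4. M. Afzali, H. Ashtiani, S. Sabato. Efficient agnostic learning of univariate densities under local differential privacy. arXiv:2610.21033, 2026.
5. J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.
6. Y. Baraud, L. Birgé. Rho-estimators revisited: General theory and applications. *Ann. Statist.*, 2018.
7. R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.
8. M. Bun, J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *ICALP*, 2013.
9. F. Bunea, A. Tsybakov, M. Wegkamp, A. Barbu. SPADES and mixture models. *Ann. Statist.*, 2010.
10. W.-N. Chen, P. Kairouz, A. Özgür. Breaking the dimension dependence in sparse distribution estimation under communication constraints. *COLT*, 2021.
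11. Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
12. A. Dalalyan, M. Sebbar. Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Math. Stat. Learn.*, 2018.
13. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
14. J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.
15. J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.
16. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
17. S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, H. Zhang. Locally private hypothesis selection. *COLT*, 2020.
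18. A. Juditsky, P. Rigollet, A. Tsybakov. Learning by mirror averaging. *Ann. Statist.*, 2008.
19. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
20. A. F. Pour, H. Ashtiani, S. Asoodeh. Sample-optimal locally private hypothesis selection and the provable benefits of interactivity. *COLT*, 2024.
21. R. Salem, A. Zygmund. On a theorem of Banach. *Proc. Natl. Acad. Sci.*, 1947.
22. S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 2012.
23. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
24. R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
25. C.-E. Tsai, H.-C. Cheng, Y.-H. Li. Online self-concordant and relatively smooth minimization, with applications to online portfolio selection and learning quantum states. *ALT*, 2023.
26. Z. Xiong, J. Sun, X. Mao, J. Wang, S. Ying, Z. Huang. Compressive sensing approaches for sparse distribution estimation under local privacy. arXiv:2012.02081, 2020.

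## A Proof of Lemma 6

Write $q=q_\theta$. If ${\rm KL}(p\|q)$ is finite, then
$${\rm KL}(p\|\hat p)={\rm KL}(p\|q)+\int p\log(q/\hat p).$$
The first inequality of (1) follows from $\log u\le\psi(u)-1$.

For the second inequality, let $f=(q-\hat p)/(q+\hat p)$, with $0/0=0$. Since $2(u-1)/(u+1)\le\psi(u)-1$ for all $u\ge0$, we have $\mathbb E\int pf\le\alpha/2$.

Put $\Gamma=\int(q+\hat p)f^2$ and $h=H(p,q)$. Then $\int qf=\Gamma/2$ and $\int qf^2\le\Gamma$. Write
$$p-q=(\sqrt p-\sqrt q)^2+2\sqrt q\,(\sqrt p-\sqrt q).$$
Using $|f|\le1$ and Cauchy–Schwarz,
$$\int pf\ge\Gamma/2-h^2-2h\sqrt\Gamma\ge\Gamma/4-5h^2.$$
Hence $\mathbb E\,\Gamma\le20h^2+2\alpha$. Since $H^2(q,\hat p)\le\Gamma$, we conclude that
$$\mathbb E\,H^2(p,\hat p)\le2h^2+2\,\mathbb E\,\Gamma\le42h^2+4\alpha.\qquad∎$$

## B Proof of Lemma 12

Let $R=\lceil14/\eta\rceil\le15/\eta$ and $r=\lfloor\sqrt{s/R}\rfloor$. Consider the $r+2$ integers $0,1,R,4R,\dots,r^2R$, all of which are at most $s$.

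Give each such integer $w$ a coefficient $c_w$ proportional to $1/\prod_{w'\ne w}(w-w')$, scaled so that $c_0=1$. These are the coefficients of a divided difference. Hence $\sum_wc_wP(w)=0$ for every polynomial $P$ of degree at most $r$.

For $1\le j\le r$, we have
$$j^2\prod_{i\in[r]\setminus\{j\}}|j^2-i^2|=\frac{(r-j)!\,(r+j)!}2.$$
It follows that
$$|c_{j^2R}|=\frac2{j^2R-1}\cdot\frac{(r!)^2}{(r-j)!\,(r+j)!}\le\frac4{j^2R}.$$
The coefficients other than $c_0$ and $c_1$ therefore have total absolute value at most $7/R\le\eta/2$. Since all the coefficients sum to zero, $c_1$ is negative. The positive and negative parts of $c$ have the same mass, which is at least one.

Normalize the two parts, and spread the mass at each $w$ uniformly over the strings of weight $w$. This defines $\nu_0$ and $\nu_1$, which have disjoint supports and the required masses.

The average of a polynomial of degree at most $r$ over the strings of weight $w$ is a polynomial in $w$ of degree at most $r$. So $\nu_0$ and $\nu_1$ agree up to degree $r$. Finally, $r+1>\sqrt{\eta s/15}$. ∎
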